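# How Many Samples Make Block Sparse Dictionary Learning Unique?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong and Lucey showed that a fixed list of $K\binom{L}{K}^2$ block sparse codes identifies every dictionary of $L$ blocks that satisfies the block spark condition. We determine the optimal exponent of $L$ in this theorem, for codes with generic coefficients, at every sparsity $K$ and every block size $\alpha\times\beta$. Their exponent is $2K$, whereas the optimal one is at most $2$. It equals $1$ exactly when $\beta>\alpha\lfloor K/2\rfloor$. Between the linear and quadratic regimes it equals $2-1/(s+1)$ for an explicit integer $s$, and every $s\ge1$ occurs. We also prove lower bounds for arbitrary codes, and we find the optimal order for the codes that cameras produce in non-rigid Structure from Motion (SfM).

## 1. Introduction

An image of a deforming object can often be explained by $K$ shapes from a dictionary of $L$, with different shapes in different frames. Kong and Lucey [9] observed that finding these shapes is a Block Sparse Dictionary Learning (BSDL) problem. Their reconstruction needs the factorization to be unique, and their main theorem guarantees this from on the order of $L^{2K}$ samples. We ask how many samples are really needed.

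Blocks change the nature of this question. A sample has $\beta$ columns, all lying in one subspace of dimension $K\alpha$. If $\beta\ge K\alpha$, one sample can reveal that subspace. If $\beta=1$, it reveals only a line. We describe the whole transition between these extremes. For large $K$ it takes place while $\beta/(K\alpha)$ goes from about $1/3$ to about $1/2$, and it is governed by an extremal hypergraph problem of Brown, Erdős and Sós.

**Contributions:**

- We determine the exponent of the sample complexity of BSDL uniqueness for generic codes, for all $K,\alpha,\beta$ (Theorem 1). One explicit family of supports attains it in every case, and the lower bound covers every choice of supports.
- We locate the linear regime for arbitrary codes, up to a single value of $K$. At that value, special codes can do polynomially better than generic ones (Theorem 2).
- We show that compressible SfM with generic cameras needs $\Theta(L)$, $\Theta(L^{3/2})$ and $\Theta(L^2)$ frames for this guarantee when $K=1$, $K=2$ and $K\ge3$ respectively (Theorem 3).

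## 2. Background

**Block SDL:** A dictionary is a matrix $D=[D_1,\dots,D_L]$ with blocks $D_j\in\mathbb R^{d\times\alpha}$. A code $Z_i\in\mathbb R^{\alpha L\times\beta}$ is a stack of $L$ blocks of size $\alpha\times\beta$. Its support $S_i\subseteq[L]=\{1,\dots,L\}$ lists its nonzero, or *active*, blocks. The code is $K$-block-sparse if $|S_i|\le K$. We observe $n$ samples, that is, $N=\beta n$ columns:

$$X=DZ,\qquad Z=[Z_1,\dots,Z_n].\tag{1}$$

We assume $L\ge4K$. Asymptotic notation refers to $L\to\infty$ with $K,\alpha,\beta$ fixed.

**Block spark condition:** We say that $D$ satisfies this condition if

$$\ker D\ \text{contains no nonzero vector with at most }2K\text{ active blocks.}\tag{2}$$

Equivalently, $D$ is injective on $K$-block-sparse codes. The condition is therefore needed to decode all such codes, even when $D$ is known.

## 3. Related Work

**Uniqueness under the spark condition:** For $\alpha=\beta=1$, Aharon *et al.* [1] proved uniqueness under assumptions on both factorizations. Hillar and Sommer [8] removed the assumptions on the competing one. They gave $K\binom LK^2$ codes that work for all dictionaries satisfying (2), showed that $(K+1)\binom LK$ random codes work for a fixed dictionary, and asked how far such bounds can be lowered. Garfinkle and Hillar [7] reduced the first count to $L(K-1)\binom LK+L$ and proved stability. Kong and Lucey [9] extended the first count to blocks. (Their argument lets $K$ vectors span a space of dimension $K\alpha$, so it needs an extra factor $\alpha$. This does not affect the order in $L$.) For $K\ge2$, the best published orders we know for all dictionaries at once are thus $L^{K+1}$ without blocks and $L^{2K}$ with them.

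**Other settings:** Much smaller counts are known for dictionaries with linearly independent columns [4, 13]. Sun and Huang [14] treat overcomplete dictionaries, but prove uniqueness of the minimizer of an $\ell_1$ and volume criterion. Peng *et al.* [10] allow competitors of other sizes, with an exact uniqueness theorem that assumes infinitely many codes per support when $K\ge2$.

**Ideas we use:** Recovering atoms by intersecting the spans of supports is the method of [8], and doing so with few supports is due to [7]. Sitharam *et al.* [12] counted parameters against incidences to study local uniqueness. Our combinatorial tools are the sunflower lemma [6], the link between matchings and generic rank [5], and the hypergraphs of [2, 3]. Sparse hypergraphs and Hall's condition play related roles in coding theory [11].

## 4. Uniqueness of BSDL

**Definition 1.** *A list $Z$ of $K$-block-sparse codes is* universal *if the following holds for every $d$ and every $D$ satisfying (2). Whenever $\hat D\hat Z=DZ$, with $\hat D\in\mathbb R^{d\times\alpha L}$ and all $\hat Z_i$ $K$-block-sparse, we have*

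$$\hat D=D(P\otimes I_\alpha)\Lambda,\qquad \hat Z=\Lambda^{-1}(P\otimes I_\alpha)^TZ$$

*for a permutation matrix $P$ and an invertible block-diagonal matrix $\Lambda$ with $\alpha\times\alpha$ blocks.*

This is the guarantee in [9, Theorem 1]. Nothing further is assumed about $\hat D$.

**Definition 2.** *$Z$ is* generic *if every support has size $K$ and the entries of all active blocks are algebraically independent over $\mathbb Q$. Let $n^*(L)$ be the least $n$ for which some generic $Z$ is universal.*

Given the supports, coefficients drawn from any joint density are generic with probability one.

**The star design:** Fix three disjoint *cores* $C_1,C_2,C_3\subset[L]$ of size $K-1$. An *arm* is a pair $(k,a)$ with $a\notin C_k$. Its *tip* is $a$ and its support is $C_k\cup\{a\}$. The star design of multiplicity $t$ puts $t$ samples on each arm, so it has at most $3Lt$ samples.

Throughout the paper,
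$$b=\beta/\alpha,\qquad q=\lceil b\rceil .$$

**Theorem 1.** *Fix $K,\alpha,\beta\ge1$.*

*(a) If $K<2q$, then $n^*(L)=\Theta(L)$.*

*(b) If $2q\le K<q+\lceil2b\rceil$, define the positive integer*
$$s=\min\Big\{\max(2K-2q,\,K+1)-\lceil2b\rceil,\ \ K+1-\lceil3b/2\rceil\Big\}.\tag{3}$$
*Then*
$$L^{2-\frac1{s+1}-o(1)}\le n^*(L)\le O\big(L^{2-\frac1{s+1}}\big).$$
*If moreover $2s+1\le2K+2-3b$, then $n^*(L)=\Theta(L^{2-1/(s+1)})$.*

*(c) If $K\ge q+\lceil2b\rceil$, then $n^*(L)=\Theta(L^2)$.*

*Each upper bound is attained by every generic star design of a suitable multiplicity $t$. For all $L\ge4K$, the value $t=4K\alpha^2L+1$ suffices in every case, and $t=40K^2\alpha^2+1$ suffices in case (a).*

For example, $\beta=6\alpha$ gives the following exponents.

| $K$ | $\le11$ | 12 | 13 | 14 | 15 | 16 | 17 | $\ge18$ |
|---|---|---|---|---|---|---|---|---|
| Bound of [9] | $2K$ | 24 | 26 | 28 | 30 | 32 | 34 | $2K$ |
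| Theorem 1 | 1 | 3/2 | 5/3 | 9/5 | 13/7 | 17/9 | 19/10 | 2 |

Every $s$ occurs. The case $K=2$, $b=1$ gives $s=1$. For $k\ge1$, large $q$ and $K=2q+k$, the choice $b=q$ gives $s=2k$, and $b=q-\frac12$ gives $s=2k+1$.

**Arbitrary codes:** Let $n_0(L)\le n^*(L)$ be the least size of any universal list, generic or not.

**Theorem 2.** *(a) Always $n_0(L)\ge\alpha L/\beta$. Hence $n_0(L)=\Theta(L)$ if $K<2q$.*

*(b) If $K>2q$, then $n_0(L)=\Omega(L^{1+1/(K+1)})$.*

*(c) If $\lfloor K^2/4\rfloor\ge2Kb$, then $n_0(L)=\Theta(L^2)$.*

*(d) If $K=2$ and $\alpha=\beta\ge3$, then $n_0(L)=\Theta(L)$, although $n^*(L)=\Theta(L^{3/2})$.*

Part (d) shows that genericity cannot be dropped from the lower bounds of Theorem 1, and that part (b) cannot be extended to $K=2q$. All proofs are in the supplementary material below.

## 5. Compressible SfM

In SfM, $D_j$ holds the 3D coordinates of the $j$-th basis shape, and $(\alpha,\beta)=(3,2)$. As shown in [9], frame $i$ has the code

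$$Z_i=\mathbf c_i\otimes M_i^T,\qquad M_i\in\mathbb R^{2\times3},\quad M_iM_i^T=I_2,$$

where $\mathbf c_i\in\mathbb R^L$ has $K$ nonzero entries. All active blocks are multiples of one camera, so Definition 2 does not apply.

Write $M_i$ as the first two rows of the rotation $(I-\Omega_i)(I+\Omega_i)^{-1}$, with $\Omega_i$ skew-symmetric. We speak of *generic camera codes* when the nonzero entries of all $\mathbf c_i$ and the three free entries of all $\Omega_i$ are algebraically independent over $\mathbb Q$. This holds almost surely if the coefficients and rotations have a joint density.

**Theorem 3.** *The least size of a universal list of generic camera codes is $\Theta(L)$ for $K=1$, $\Theta(L^{3/2})$ for $K=2$, and $\Theta(L^2)$ for $K\ge3$. The upper bounds hold for all generic camera codes on a star design of suitable multiplicity.*

The competitor here is any block sparse factorization, as in the BSDL step of [9]. It need not come from cameras.

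## 6. Conclusion

For generic codes, the exponent in the sample complexity of BSDL uniqueness depends only on $K$ and $\beta/\alpha$, and it takes exactly the values $1,\frac32,\frac53,\frac74,\dots$ and $2$. Quadratically many samples always suffice, including samples produced by cameras. These results concern exact data, and they do not supply an efficient algorithm.

---

# Supplementary Material

Let $E_S\subseteq\mathbb R^{\alpha L}$ be the space of vectors supported in $S$, and put $V_S=DE_S$ and $\hat V_S=\hat DE_S$. For a family $I$ of samples, write $S(I)=\bigcup_{i\in I}S_i$, and likewise for other sets indexed by samples.

We will split competing codes as $\hat Z_i=\Phi_i+\Psi_i$. Here $\Psi_i$ is supported in a set $T_i$ of indices at which $\hat D$ and $D$ agree, and $\Phi_i$ is supported in a disjoint set $R_i$. For $u=(u_i)$ with $u_i\in\mathbb R^\beta$, put

$$\varphi(u)=\sum_i\Phi_iu_i,\qquad w(u)=\sum_i(Z_i-\Psi_i)u_i .$$

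The equations $\hat D\hat Z_i=DZ_i$ then say that $Dw(u)=\hat D\varphi(u)$ for all $u$. So every solution of $\varphi(u)=0$ puts a vector into $\ker D$. Both halves of the proof turn on whether this is compatible with (2), which leads to the inequality

$$b\,|I|\ \le\ |R(I)|+\big(|S(I)|+|T(I)|-2K\big)_+ ,\tag{4}$$

where $x_+=\max(x,0)$.

## A. Upper bounds

**Preparation:** Suppose that a generic star design $Z$ of multiplicity $t$ is not universal, as witnessed by $D,\hat D,\hat Z$. Our goal is to bound $t$.

Call an index $a$ *recovered* if $V_a=\hat V_j$ for some $j$. If all indices were recovered, then $\hat D=D(P\otimes I_\alpha)\Lambda$, and (2) would give the required form of $\hat Z$. So some index is not recovered.

A generic linear map $\mathbb R^d\to\mathbb R^{2K\alpha}$ is injective on every $V_S$ with $|S|=2K$ and on every $V_a+\hat V_j$. Applying it to both dictionaries preserves (2) and the set of recovered indices. We may therefore assume $d=2K\alpha$. A pair $D_j,\hat D_j$ then has
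$$g=4K\alpha^2$$
entries. After permuting the blocks of $\hat D$ and changing their bases, we may also assume $\hat D_a=D_a$ for every recovered $a$.

Fix sets $\hat S_i$ of size $K$ containing the supports of the $\hat Z_i$. An arm with support $S$ is *matched* if $V_S=\hat V_T$ for some $T$ of size $K$. In that case $\dim\hat V_j=\alpha$ for all $j\in T$. Let $m$ be the number of unmatched arms. We call their $mt$ samples unmatched too.

**Lemma 1.** *At most $2m+4K$ indices are not recovered. If $m=0$, all indices are recovered.*

*Proof.* By (2), $V_S\cap V_{S'}=V_{S\cap S'}$ whenever $|S|,|S'|\le K$.

Let $O$ be the set of $a\notin C_1\cup C_2$ for which the arms $(1,a)$ and $(2,a)$ are both matched. Put $\ell=L-|O|\le m+2K-2$. For $a\in O$, let $J_a$ be the set of $j$ such that, for some $k\in\{1,2\}$,
$$\hat V_j\subseteq V_{C_k\cup\{a\}}\quad\text{and}\quad\hat V_j\not\subseteq V_{C_k}.$$
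The sets $J_a$ are pairwise disjoint, because $V_{C_k\cup\{a\}}\cap V_{C_{k'}\cup\{a'\}}\subseteq V_{C_k}$ for distinct $a,a'\in O$.

Let $T^1,T^2$ be sets matching the two arms of $a$. Each of them meets $J_a$. If $J_a=\{j\}$, then $\hat V_j$ has dimension $\alpha$ and lies in $V_{C_1\cup\{a\}}\cap V_{C_2\cup\{a\}}=V_a$, so $a$ is recovered. Since the $J_a$ are nonempty and $\sum_a|J_a|\le L$, at most $\ell$ of them have two or more elements. Hence at most $2\ell$ indices are not recovered.

Now let $m=0$. Then $\ell=2K-2<|O|$, so some $J_a$ is a singleton $\{j\}$. For this $a$, each $j'\in T^k\setminus\{j\}$ satisfies $0\ne\hat V_{j'}\subseteq V_{C_k}$. By the intersection formula, these $2K-2$ indices are distinct and belong to no $J_{a'}$. Thus $\sum_{a'}|J_{a'}|\le|O|$, and every index outside $C_1\cup C_2$ is recovered. The same argument applies to the other two pairs of cores, and every index lies outside some pair. □

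Consequently $m\ge1$.

The *parameters* of a sample are the entries of its active blocks. A family of samples is *free* over a field $\mathbb F\subseteq\mathbb R$ if all their parameters together are algebraically independent over $\mathbb F$. For $H\subseteq[L]$, let $\mathbb F_H$ be the field generated by the $g|H|$ entries of $D_j,\hat D_j$ with $j\in H$.

**Lemma 2.** *Suppose a family is free over $\mathbb F$, and $\mathbb F'$ is generated over $\mathbb F$ by $k$ numbers. Then deleting at most $k$ samples leaves a family that is free over $\mathbb F'$.*

*Proof.* Let $\Theta$ be the set of parameters. The transcendence degree of $\mathbb F'(\Theta)$ over $\mathbb F'$ is at least $|\Theta|-k$. Choose a transcendence basis inside $\Theta$, and delete each sample that has a parameter outside it. □

**Lemma 3.** *Let $H$ contain all indices that are not recovered. Let $I$ be a family of unmatched samples that is free over $\mathbb F_H$ and has $S(I)\subseteq H$. Split each $\hat Z_i$ according to $R_i=\hat S_i\cap H$ and $T_i=\hat S_i\setminus H$.*

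*(i) Each $\Psi_i$ is injective. In particular, $|T_i|\ge q$.*

*(ii) If the $T_i$ are pairwise disjoint, then (4) holds.*

*Proof.* (i) The space $Y=\{z\in E_{S_i}:Dz\in\hat V_{R_i}\}$ is defined over $\mathbb F_H$. So it is the kernel, in $E_{S_i}$, of a matrix $U$ of full row rank with entries in $\mathbb F_H$. By freeness, $UZ_i$ has the largest rank its shape allows, so it is surjective or injective.

If it were surjective, then $E_{S_i}=Y+\operatorname{range}Z_i$, and hence $V_{S_i}\subseteq\hat V_{\hat S_i}$. Comparing dimensions shows that the arm would be matched. So $UZ_i$ is injective. If $\Psi_iu_i=0$, then $Z_iu_i\in Y$, and therefore $u_i=0$.

(ii) Choose $Q\subseteq S(I)\cup T(I)$ of size $(|S(I)|+|T(I)|-2K)_+$. Require that $\varphi(u)=0$ and that $w(u)$ vanish on the blocks in $Q$. These are $\alpha(|R(I)|+|Q|)$ linear equations in $\beta|I|$ unknowns. If (4) fails, they have a solution $u\ne0$.

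Then $w(u)\in\ker D$ has at most $2K$ active blocks, so $w(u)=0$. Its restriction to $T_i$ is $-\Psi_iu_i$. By (i), every $u_i$ is zero, a contradiction. □

**Proof of the upper bounds in Theorem 1.**

*Case (c).* Take $H=[L]$. Every $T_i$ is empty, so by Lemma 3(i) no unmatched sample is free over $\mathbb F_H$. Lemma 2 gives
$$mt\le gL.\tag{5}$$
This holds for all $K,\alpha,\beta$. Since $m\ge1$, multiplicity $gL+1$ is always universal.

From now on, let $H$ consist of the indices that are not recovered, the three cores, and the tips of the unmatched arms. By Lemma 1, $|H|\le3m+7K\le10Km$. By Lemma 2 there is a family $\mathcal F$ of unmatched samples, free over $\mathbb F_H$, with
$$|\mathcal F|\ge mt-10Kgm.\tag{6}$$

*Case (a).* Apply Lemma 3 to a single $i\in\mathcal F$. Part (i) gives $|T_i|\ge q$, and part (ii) gives $|R_i|\ge q$. This is impossible when $K<2q$. So $\mathcal F$ is empty and $t\le10Kg=40K^2\alpha^2$.

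*Case (b).* Give each $i\in\mathcal F$ a label, as follows.

1. If $|R_i|>s$, the label is the core of its arm together with some $(s+1)$-element subset of $R_i$.
2. If $|R_i|\le s$, the label is its arm together with $R_i$.

There are at most $3|H|^{s+1}+m(|H|+1)^s=O(m^{s+1})$ labels. Put $\nu=Kg+3$. We claim that no label is used more than $K!(\nu-1)^{K+1}$ times.

Suppose one is. The sunflower lemma [6] states that among more than $K!(\nu-1)^K$ distinct $K$-element sets there are $\nu$ whose pairwise intersections all coincide. Either it applies to the sets $\hat S_i$ with our label, or one of these sets is repeated $\nu$ times. In both cases we obtain $\nu$ samples with this label and a set $B$ such that $\hat S_i\cap\hat S_{i'}=B$ for any two of them.

Put $\kappa=|B|$ and $H'=H\cup B$. By Lemma 2, three of these samples form a family free over $\mathbb F_{H'}$. Their sets $T_i'=\hat S_i\setminus H'$ are pairwise disjoint, and their sets $R_i'=\hat S_i\cap H'$ meet pairwise in exactly $B$.

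Let $I$ consist of $j\le3$ of them, and put $\tau=|T'(I)|$. Then $|R'(I)|=jK-\tau-(j-1)\kappa$. Lemma 3, applied with $H'$, gives $\tau\ge jq$ and
$$jb+(j-1)\kappa\le\max\{\,jK-\tau,\ (j-2)K+|S(I)|\,\}.\tag{7}$$

Suppose the label is of the first kind. The samples share a core, so $|S(I)|\le K-1+j$. Also $K<q+\lceil2b\rceil\le3q$, so $3K-3q<2K+2$. Taking $j=2$ and $j=3$ in (7) yields
$$\kappa\le\max(2K-2q,K+1)-2b,\qquad 2\kappa\le2K+2-3b.$$
Since $\kappa$ is an integer, $\kappa\le s$. But $B$ contains the $s+1$ indices of the label, a contradiction.

Suppose the label is of the second kind. The common set $R_i$ lies in $B$, so $R_i'=B$ and $\tau=j(K-\kappa)$. Moreover $|S(I)|=K$. The case $j=1$ gives $\kappa\ge q$ and $K-\kappa\ge q$. The case $j=2$ gives $\max(\kappa,K-\kappa)\ge2b$. Hence $K\ge q+\lceil2b\rceil$, again a contradiction.

The claim and (6) give $t\le c\,m^s$ for a constant $c=c(K,\alpha,\beta)$. Together with (5), this yields
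$$t^{s+1}\le c\,(mt)^s\le c\,(gL)^s.$$
So a multiplicity of order $L^{s/(s+1)}$ is universal. □

## B. Lower bounds

If $\beta n<\alpha L$, take $D=I$, $\hat Z=Z$, and let $\hat D$ be the orthogonal projector onto the range of $Z$. Then $\hat D$ is singular, so $Z$ is not universal. This completes Theorem 1(a) and Theorem 2(a).

**Preparation:** Let $Z$ be any list of $K$-block-sparse codes, and let $\rho,t$ be positive integers with
$$n\le\frac{tL}{2K},\qquad 2K\rho t\le L.\tag{8}$$
At least $L/2$ indices lie in at most $t$ supports. Among them, choose greedily a set $A$ of $\rho$ indices, no two of which share a support. This is possible because each choice excludes at most $Kt$ indices, itself included.

Let $\mathcal I$ be the family of samples whose support meets $A$. For $i\in\mathcal I$, write $S_i\cap A=\{a_i\}$. We have $|\mathcal I|\le\rho t$ and $|A\cup S(\mathcal I)|\le L/2$. So we can choose pairwise disjoint sets $T_i$, $i\in\mathcal I$, of any prescribed size at most $K$, outside $A\cup S(\mathcal I)$.

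Fix $a_0\in A$. We will choose sets $R_i\subseteq A\setminus\{a_0\}$ with $|R_i|+|T_i|=K$, and matrices $\Phi_i,\Psi_i$ supported in $R_i,T_i$. The sums defining $\varphi$ and $w$ now run over $\mathcal I$.

**Lemma 4.** *$Z$ is not universal if*
$$u\ne0,\ \ \varphi(u)=0\quad\Longrightarrow\quad w(u)\text{ has more than }2K\text{ active blocks}.\tag{9}$$

*Proof.* Let $D$ be a matrix with kernel $w(\ker\varphi)$. By (9), it satisfies (2). Put $\hat D_j=D_j$ for $j\notin A$, and $\hat D_{a_0}=0$. The rule $\varphi(u)\mapsto Dw(u)$ is a well-defined linear map on a subspace of $E_{A\setminus\{a_0\}}$. Any linear extension of it defines the remaining blocks of $\hat D$.

Put $\hat Z_i=\Phi_i+\Psi_i$ for $i\in\mathcal I$, and $\hat Z_i=Z_i$ otherwise. Then $\hat D\hat Z=DZ$. Since $\hat D$ has a zero block, it is not of the form in Definition 1. □

Composing with a generic linear map gives such a counterexample in every dimension $d\ge2K\alpha$.

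**Lemma 5.** *Matrices satisfying (9) exist in each of the following cases.*

*(i) $Z$ is generic, and (4) holds for every $I\subseteq\mathcal I$.*

*(ii) $Z$ is arbitrary, and $b|I|\le|R(I)|+(|T(I)|-2K)_+$ for every $I\subseteq\mathcal I$.*

*Proof.* Choose the entries of $\Phi_i$ on $R_i$ and of $\Psi_i$ on $T_i$ to be algebraically independent over the field generated by the entries of $Z$. For a set $Q$ of $2K$ indices, consider the matrix of the map
$$u\mapsto\big(\varphi(u),\ w(u)|_{[L]\setminus Q}\big).$$
It suffices to show that this matrix has full column rank for every $Q$. In case (ii), discard the rows of $w$ outside $T(\mathcal I)$. In both cases the nonzero entries are then algebraically independent.

Take a set of columns, and let $I$ be the family of samples they come from. There are at most $\beta|I|$ such columns. By hypothesis, they have nonzero entries in at least $\beta|I|$ rows. Hall's theorem therefore matches all columns to distinct rows along nonzero entries. The corresponding minor is a nonzero polynomial in algebraically independent numbers, so it does not vanish. □

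**Lemma 6** (the deletion argument of [3]). *Fix integers $h,J\ge2$ and a real $\gamma\in(1,h]$. For large $x$ there is an $h$-uniform hypergraph on $x$ vertices with $\Omega(x^\gamma)$ edges, in which any $j$ edges, $2\le j\le J$, cover more than $jh-(j-1)\gamma$ vertices.*

*Proof.* Keep each $h$-element set independently with probability $\varepsilon x^{\gamma-h}$. The expected number of edges is $(1+o(1))\varepsilon x^\gamma/h!$. The expected number of offending $j$-tuples is $O(\varepsilon^jx^\gamma)$. Take $\varepsilon$ small and delete one edge from each offending tuple. □

We also use the following theorem of Alon and Shapira [2].

> For fixed integers $2\le k<h$, there are $h$-uniform hypergraphs on $x$ vertices with $x^{k-o(1)}$ edges, in which any three edges cover more than $3(h-k)+k+1$ vertices.

**Proof of the lower bounds in Theorem 1.** In each case we choose $\rho$ and $t$ with $2K\rho t\le L$, and verify (4) for every nonempty $I\subseteq\mathcal I$. Lemmas 4 and 5 then give $n^*(L)>tL/(2K)$. Write $j=|I|$.

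*Case (c).* Take $\rho=q+1$ and $t=\lfloor L/(2K\rho)\rfloor$. Let every $R_i$ equal $A\setminus\{a_0\}$, so that $|T_i|=K-q\ge2b$. For $j=1$, (4) holds because $q\ge b$. For $j\ge2$, its right side is at least
$$q+K+j(K-q)-2K=(j-1)(K-q)\ge jb .$$
Hence $n^*(L)=\Omega(L^2)$.

*Case (b).* Put $r=K-q$, $h=r+1$ and $\rho=\lfloor(L/K)^{1/(s+1)}\rfloor$. The hypothesis of (b) gives $r\ge q$ and $\lceil2b\rceil\ge r+1\ge2$. Two consequences of (3) follow.

- If $K>2q$, then $s\le2r-\lceil2b\rceil<r$.
- If $K=2q$, then $s\le K+1-\lceil2b\rceil\le r$, and $2s+1+3b\le2K+3-\frac12\lceil2b\rceil\le2K+2$.

We claim that there is an $h$-uniform hypergraph $\mathcal G$ on $A\setminus\{a_0\}$ in which
$$\begin{aligned}&\text{any two edges cover at least }2h-s\text{ vertices},\\&\text{any three edges cover at least }3h-(2K+2-3b)\text{ vertices}.\end{aligned}\tag{10}$$

If $2s+1\le2K+2-3b$, Lemma 6 with $\gamma=s+1\le h$ provides one with $\Omega(\rho^{s+1})$ edges.

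Otherwise $K>2q$, so $2\le s+1<h$. The theorem of Alon and Shapira with $k=s+1$ gives $\rho^{s+1-o(1)}$ edges, any three of which cover at least $3h-2s$ vertices. This is enough for the second line of (10), since $2s\le2K+2-3b$ by (3). It also implies that each $k$-element set lies in at most two edges. So each edge meets at most $\binom hk$ others in $k$ or more vertices, and a greedily chosen constant fraction of the edges satisfies the first line as well. This proves the claim.

Put $t=\lfloor|\mathcal G|/(2\rho)\rfloor$. The first line of (10) gives $|\mathcal G|\le\rho^{s+1}$, so $2K\rho t\le L$.

Mark one vertex of each edge as its *head*. Divide the edges with a common head into groups of exactly $t$, discarding remainders. Fewer than $\rho t$ edges are discarded, so at least $\rho$ groups remain. Give each $a\in A$ its own group, and give each sample with $a_i=a$ its own edge $e_i$ from that group. Let $R_i$ be $e_i$ without its head. Thus $|R_i|=r$ and $|T_i|=q$.

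For $I\subseteq\mathcal I$, let $v$ be the number of vertices covered by the edges $e_i$, $i\in I$, and let $p\le j$ be the number of distinct $a_i$. These edges have at most $p$ heads, so $|R(I)|\ge v-p$. Each support has $K-1$ indices outside $A$, so $|S(I)|\ge K-1+p$. The right side of (4) is therefore at least
$$\max\{\,v-j,\ \ v+jq-K-1\,\}.$$

- For $j=1$, this is at least $r\ge b$.
- For $j=2$, it is at least $\max(2K-2q,K+1)-s\ge2b$, by (10) and (3).
- For $j\ge3$, (10) shows that the second term is at least $3b+(j-3)q\ge jb$.

So (4) holds. Finally, $t=\Omega(L^{s/(s+1)})$ in the first construction and $t\ge L^{s/(s+1)-o(1)}$ in the second. This completes the proof of Theorem 1. □

## C. Other codes

Suppose each $Z_i$ is a rational function, over $\mathbb Q$, of its own list of parameters, and all parameters are algebraically independent. Define freeness in terms of these parameters. Lemmas 1 and 2 and inequality (6) remain valid. The only step of Section A that used the form of the codes is Lemma 3(i).

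A weak version of that step survives if the columns of $Z_i$ span $E_{S_i}$ as its parameters vary:
$$\text{under the hypotheses of Lemma 3, }\ T_i\ne\emptyset.\tag{11}$$
Indeed, $T_i=\emptyset$ gives $UZ_i=0$. By freeness this holds identically in the parameters. Then $Y=E_{S_i}$, and the arm is matched.

**Proof of Theorem 2.** Part (a) was proved in Section B. For (b) and (c) we check the hypothesis of Lemma 5(ii), with $j=|I|$.

(b) Put $r=K-q\ge q+1$ and $\rho=\lfloor(L/(2K))^{K/(K+1)}\rfloor$. Apply Lemma 6 on $A\setminus\{a_0\}$ with $h=r$, $J=2K$ and $\gamma=1+1/K$. For a small constant $c\in(0,1]$ and $t=\lfloor c\rho^{1/K}\rfloor$, we have $2K\rho t\le L$, and there are enough edges to give each sample its own edge $R_i$.

Any $j\le2K$ edges cover more than $j(r-1)-1$ vertices, hence at least $jq$. For $j>2K$ we have $|R(I)|\ge2K$, so $|R(I)|+|T(I)|-2K\ge jq$. Therefore $n_0(L)>tL/(2K)=\Omega(L^{1+1/(K+1)})$.

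(c) Put $r=\lfloor K/2\rfloor$, $r'=K-r$, $\rho=r+1$ and $t=\lfloor L/(2K\rho)\rfloor$. Let every $R_i$ equal $A\setminus\{a_0\}$. Since $rr'=\lfloor K^2/4\rfloor\ge2Kb$,
$$jb\le\frac r{2K}\,jr'\le r+(jr'-2K)_+ .$$
So $n_0(L)=\Omega(L^2)$, and Theorem 1 gives the upper bound.

(d) The value of $n^*$ is Theorem 1(b) with $s=1$. For $n_0$, use a star design in which sample $i$ has an $\alpha\times\alpha$ block $G_i$ at its tip and a rank-one block $x_iy_i^T$ at its core. The parameters are the entries of $G_i,x_i,y_i$, chosen algebraically independent. Suppose the design is not universal, and take $H$ and $\mathcal F$ as in (6).

Let $i\in\mathcal F$. If $\Phi_iu_i=0$, then $(Z_i-\Psi_i)u_i\in\ker D$ has at most four active blocks. It therefore vanishes, so $G_iu_i=0$ and $u_i=0$. Thus $\Phi_i$ is injective. With (11), this gives $|R_i|=|T_i|=1$, and $\Phi_i$ maps $\mathbb R^\alpha$ bijectively onto $E_{R_i}$.

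Suppose two samples $1,2\in\mathcal F$ have the same core and $R_1=R_2$. The equation $\varphi(u)=0$ determines $u_2$ as a linear function of $u_1$.

- If the tips agree, $w(u)$ has at most four active blocks and so vanishes. Choosing $y_1^Tu_1\ne0$ shows that $x_1$ and $x_2$ are parallel, which is false.
- If the tips differ, use $\alpha\ge3$ to choose $u_1\ne0$ with $y_1^Tu_1=y_2^Tu_2=0$. Again $w(u)$ has at most four active blocks and vanishes. So $G_1u_1=0$, which is false.

Hence $|\mathcal F|\le3|H|\le60m$, and (6) bounds $t$ by a constant. □

**Proof of Theorem 3.** Here $b=2/3$ and $q=1$.

*Upper bounds.* The columns of camera codes span $E_{S_i}$, so (11) holds. This suffices for (5), and gives $O(L^2)$ for every $K$.

For $K\le2$ we prove all of Lemma 3(i). Since $D$ is injective on $E_{S_i}$, (11) gives $\dim Y\le3|R_i|\le3(K-1)$. So for some $a\in S_i$, the space $E_a$ meets $Y$ in dimension at most one. It then contains a plane that meets $Y$ only in $0$. This plane is the range of a matrix $\mathbf c\otimes M^T$ with $\mathbf c$ supported on $\{a\}$.

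Our parametrized rotations are dense in $SO(3)$. Hence some $2\times2$ minor of $UZ_i$ is a nonzero rational function of the parameters, with coefficients in $\mathbb F_H$. By freeness $UZ_i$ is injective, and so is $\Psi_i$. Section A now gives $O(L)$ for $K=1$. For $K=2$ we have $s=1$, and it gives $O(L^{3/2})$.

*Lower bounds.* The case $K=1$ is Theorem 2(a). Otherwise use the preparation of Section B with $|R_i|=1$ and $|T_i|=K-1$.

- For $K\ge3$, take $\rho=2$ and $t=\lfloor L/(4K)\rfloor$, so that all $R_i$ coincide.
- For $K=2$, take $t=\lfloor\sqrt{L/8}\rfloor$ and $\rho=t+1$, and give different sets $R_i$ to samples with the same $a_i$.

Draw the active entries of $\Phi_i$ and $\Psi_i$ as independent standard Gaussians. By Lemma 4, it suffices to show that (9) holds almost surely. The argument uses only finitely many events of probability one.

Let $u\ne0$ satisfy $\varphi(u)=0$. Put $I=\{i:u_i\ne0\}$, and let $\sigma$ be the number of active blocks of $\sum_iZ_iu_i$. Every active block of $Z_i,\Phi_i,\Psi_i$ is injective. So $w(u)$ has $(K-1)|I|+\sigma$ active blocks, and $I$ splits into classes of equal $R_i$, each of size at least two. For a fixed class of size $j$, the solutions of $\varphi(u)=0$ form a uniformly random subspace of dimension $2j-3$ in $\mathbb R^{2j}$.

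If $|I|=2$, the solution line lies in the kernel of no nonzero block row of $[Z_i]_{i\in I}$, so $\sigma=|S(I)|$. The count is at least $3K-2>2K$ when $K\ge3$, and at least $2+3$ when $K=2$.

Let $K\ge3$. If $|I|=3$, then $[Z_i]_{i\in I}$ has rank at least three, because distinct generic camera codes have distinct ranges. Its kernel therefore meets the solution space only in $0$. So $\sigma\ge1$, and the count is at least $3K-2>2K$. If $|I|\ge4$, the count is at least $4K-4>2K$.

Let $K=2$. If $|I|\ge5$, there is nothing to prove. If $I$ is one class of size three or four, its indices $a_i$ are distinct, so $\sigma\ge3$. The remaining case is two classes of size two. Their solution lines are independent and are mapped by matrices of rank at least two. The two images are then distinct lines, so $\sigma\ge1$ and the count is at least five. □

**Discussion:** Three questions remain open. We do not know whether the factor $L^{o(1)}$ in Theorem 1(b) is needed when $2s+1>2K+2-3b$. We have not determined the exponent of $n_0(L)$ outside the cases settled by Theorem 2. We have also not optimized the dependence of the constants on $K$, $\alpha$ and $\beta$.
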